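\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Optimal Speed Limits for Epidemic Processes\\ over Time--Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virus can survive on a directed network whose every snapshot is below the epidemic threshold, provided the network changes quickly enough. Known results exclude this when the variation is sufficiently slow, but do not identify how slow it has to be. In this paper we determine the order of the critical speed for the SIS model with $n$ agents. If the snapshots have stability margin $\epsilon$, the disease free equilibrium is globally exponentially stable up to an average speed of order $\epsilon^{n}$, and this exponent is optimal. In the worst case, the theorem of Par\'e, Beck, and Nedi\'c reaches only order $\epsilon^{4n-2}$, and the method of freezing reaches $\epsilon^{n+1}$. If the snapshots have reproduction number at most $\bar R$, the weights grow at relative rate at most $\eta$, and the healing rates are at least $\delta$, we show that $\sqrt{\bar R}+\sqrt{(n-1)\eta/(2\delta)}<1$ suffices. This limit on $\eta$ is asymptotically exact as $\bar R\to0$, and is optimal up to an absolute constant for all $\bar R<1$ and $n\ge6$. We also find the exact degree of asymmetry below which no speed limit is needed.
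\end{abstract}

\section{Introduction}

Susceptible-infected-susceptible (SIS) models describe diseases that confer no immunity. Their networked form goes back to Lajmanovich and Yorke \cite{ly}, and arises in Van Mieghem, {\em et al.} \cite{vm} as a mean field approximation of a Markov chain with $2^n$ states. On a static network, one eigenvalue decides whether the disease free equilibrium (DFE) is stable. On a changing network this eigenvalue can be computed for each snapshot, and it is natural to ask what these values say about the epidemic.

In Par\'e, {\em et al.} \cite{pbn}, two answers are given. If the graph is undirected and the infection rate is homogeneous, uniformly stable snapshots make the DFE globally exponentially stable (GES), however fast the graph changes \cite[Theorem 1]{pbn}. For directed graphs and heterogeneous viruses the same conclusion holds if the graph changes slowly enough \cite[Theorem 2]{pbn}. Extensions to competing viruses appear in \cite{plb}. In Ait Rami, {\em et al.} \cite{rami}, stability under arbitrary switching is derived from the joint Lyapunov exponent, and it is shown that switching among stable snapshots can sustain the virus. Random switching is treated in \cite{op,bs}. Lyapunov exponents, however, depend on long products of transition matrices and cannot be read from the snapshots. In Monmarch\'e, {\em et al.} \cite{mss}, the exponent of a fixed family of irreducible matrices is expanded in the slow switching limit. In Persoons, {\em et al.} \cite{pspv}, the separation of time scales is studied for undirected graphs, and a recent proof of a decay bound conjectured there is presented in \cite{pv}.

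Explicit speed limits have come from the theory of general slowly varying linear systems \cite{desoer,coppel}. Solo \cite{solo} allows eigenvalues that are stable only on average, and Gao, {\em et al.} \cite{gao} allow jumps by using the total variation. Suppose the $n\times n$ system matrix has norm at most $L$ and its eigenvalues have real parts at most $-\epsilon$. The best estimate in these terms of which we are aware is given by the method of freezing, see Vinograd \cite{vin} and Eleutheriadis \cite{ele}. For a matrix with Lipschitz constant $\mu$ it bounds the growth rate by
\begin{equation}\label{eq:vin}
-\epsilon+2L\big(C_n\mu/4L^2\big)^{1/(n+1)},
\end{equation}
with $C_n$ depending only on $n$, and so permits speeds of order $\epsilon^{n+1}/L^{n-1}$. These results do not use the non-negativity of contact weights.

In this paper we use non-negativity to obtain speed limits of optimal order. The main contributions are: 1) global exponential stability up to an average speed of order $\epsilon^n/L^{n-2}$, with examples showing that this order cannot be raised for any $n$ (Theorems \ref{thm:abs} and \ref{thm:abssharp}), and 2) a limit on the relative growth rate of the weights that does not involve $L$, decreases only like $1/n$, and is optimal up to an absolute constant for $n\geq6$ (Theorems \ref{thm:rel}, \ref{thm:line}, and \ref{thm:ring}). Two simpler results, obtained with classical tools, come first. Theorem \ref{thm:rec} extends \cite[Theorem 1]{pbn} to graphs of bounded asymmetry, with the best possible constant, and Theorem \ref{thm:uni} is a single criterion containing both theorems of \cite{pbn}. No connectivity is assumed anywhere.

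After fixing notation, we recall the model in Section \ref{sec:model}. The stability theorems are proved in Section \ref{sec:stab}. Section \ref{sec:ex} contains the matching examples and several corollaries, and Section \ref{sec:con} lists what remains open.

\subsection{Notation}

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced norms. For a square matrix $X$, $\rho(X)$ is the spectral radius, $s_1(X)$ is the largest real part of an eigenvalue, and $\adj X$ is the adjugate. If $X$ is symmetric, $\lambda_1(X)$ is its largest eigenvalue. Inequalities, maxima, and suprema of vectors and matrices are entrywise, and $v\gg0$ means that all entries of $v$ are positive. The vector of ones is $\one$, the coordinate vectors are $e_i$, and $S=\sum_{i<n}e_{i+1}e_i^T$. A matrix is Metzler if its off-diagonal entries are non-negative.

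\section{The Virus Model}\label{sec:model}

There are $n\ge2$ agents, and $p_i(t)\in[0,1]$ is the infection level of agent $i$. The model of \cite{pbn} is
\begin{equation}\label{eq:tv}
\dot p(t)=\big(BA(t)-P(t)BA(t)-D\big)p(t),
\end{equation}
where $P=\diag(p_i)$, $B=\diag(\beta_i)$ holds the infection rates $\beta_i\ge0$, and $D=\diag(\delta_i)$ holds the healing rates $\delta_i>0$. Throughout, the weight matrix $A(t)=[a_{ij}(t)]$ is non-negative, bounded, and piecewise continuous. The stability results allow self-loops, while all examples have $a_{ii}=0$, as required in \cite{pbn}. Put
\[
M(t)=BA(t)-D,\qquad R(t)=\rho\big(D^{-1}BA(t)\big),\qquad \delta=\min_i\delta_i .
\]
Thus $R(t)$ is the reproduction number of the snapshot at time $t$. Let $\Phi(t,s)$ be the transition matrix of the linearized system
\begin{equation}\label{eq:lin}
\dot x=M(t)x .
\end{equation}
The DFE $p=0$ is GES, with rate $\nu>0$, if there is a $C$ such that $\|p(t)\|\le Ce^{-\nu(t-s)}\|p(s)\|$ whenever $t\ge s\ge0$ and $p(s)\in[0,1]^n$.

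We use the following standard facts about a Metzler matrix $X$ \cite{bp}. The number $s_1(X)$ is an eigenvalue, with non-negative left and right eigenvectors. It is simple, with positive eigenvectors, if $X$ is irreducible, and it equals $\rho(X)$ if $X\ge0$. It does not increase when entries are decreased or when $X$ is replaced by a principal submatrix. If $Xv\le rv$ for some $v\gg0$, then $s_1(X)\le r$. If $s_1(X)<0$, then $-X^{-1}\ge0$. Finally, since $M(t)$ is Metzler, $\Phi(t,s)\ge0$ for $t\ge s$. By variation of constants, $\dot z\le M(t)z$ therefore implies $z(t)\le\Phi(t,s)z(s)$, and likewise with both inequalities reversed. We call this the comparison principle.

\begin{lemma}\label{lem:comp}
If $\|\Phi(t,s)\|\le Ce^{-\nu(t-s)}$ for all $t\ge s\geq0$, with $\nu>0$, then the DFE is GES with rate $\nu$. If $\liminf_{t\to\infty}t^{-1}\ln\|\Phi(t,0)\|>0$, then every solution of \eqref{eq:tv} with $0\ll p(0)\le\one$ satisfies
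\begin{equation}\label{eq:pers}
\liminf_{t\to\infty}\frac1t\int_0^t\|p(\tau)\|_\infty\,d\tau>0 .
\end{equation}
\end{lemma}
\begin{proof}
The cube $[0,1]^n$ is invariant, because on it $\dot p_i\ge0$ when $p_i=0$ and $\dot p_i<0$ when $p_i=1$. With $\ell=\sup_t\|BA(t)\|_\infty$ we have $0\le PBAp\le\ell\|p\|_\infty p$. The comparison principle gives
\[
\exp\Big(-\ell\int_s^t\|p(\tau)\|_\infty d\tau\Big)\Phi(t,s)p(s)\le p(t)\le\Phi(t,s)p(s).
\]
The right inequality proves the first claim. The left one proves the second, since $p(t)\le\one$ and $\|\Phi(t,0)p(0)\|_\infty\ge\|\Phi(t,0)\|_\infty\min_ip_i(0)$.
\end{proof}

When \eqref{eq:pers} holds for all such solutions, we say that the virus {\em persists}.

\section{Stability Analysis of the Time--Varying Model}\label{sec:stab}

We begin with graphs that need no speed limit, and then treat general directed graphs under two measures of speed.

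\subsection{Nearly Undirected Graph Case}

\begin{theorem}\label{thm:rec}
Suppose $\beta_i>0$ for all $i$, and $a_{ij}(t)\le\kappa a_{ji}(t)$ for all $i,j,t$ and some $\kappa\ge1$. If
\[
\sup_{t\ge0}R(t)<\frac{2\sqrt\kappa}{1+\kappa},
\]
then the DFE is GES.
\end{theorem}
\begin{proof}
Let $\chi=(1+\kappa)/(2\sqrt\kappa)$, $F=(BD^{-1})^{1/2}$, and $W=FA(t)F$, so that $\rho(W)=R(t)$. Let $G$ have entries $g_{ij}=\sqrt{w_{ij}w_{ji}}$. The hypothesis on $A$ gives $(W+W^T)/2\le\chi G$.

The inequality $\rho(G)\le\rho(W)$ is due to Kingman \cite{king}, and we recall the argument. For $r>\rho(W)$, the vectors $v=(rI-W)^{-1}\one$ and $u=(rI-W^T)^{-1}\one$ are positive. By the Cauchy--Schwarz inequality,
\[
\sum_jg_{ij}\sqrt{u_jv_j}\le\sqrt{(Wv)_i(W^Tu)_i}\le r\sqrt{u_iv_i},
\]
so $\rho(G)\le r$.

Hence $\lambda_1((W+W^T)/2)\le\chi R(t)$. For $V=x^TB^{-1}x$ and $y=F^{-1}x$, along \eqref{eq:lin},
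\[
\dot V=2\big(y^TWy-\|y\|^2\big)\le-2\big(1-\chi R(t)\big)\|y\|^2\le-2\delta\big(1-\chi\sup_tR(t)\big)V .
\]
The result follows from Lemma \ref{lem:comp}.
\end{proof}

\begin{remark}
If $B=\beta I$, $A(t)$ is symmetric, and $\lambda_1(M(t))\le-\epsilon$, then $R(t)\le1-\epsilon/\max_i\delta_i$. The case $\kappa=1$ therefore gives \cite[Theorem 1]{pbn}, and removes its homogeneity assumption.
\end{remark}

\subsection{Directed Graph Case: Absolute Speed}

\begin{definition}\label{def:abs}
The network has {\em average speed at most $\mu$} if there is an $\alpha$ such that
\[
\sum_{j=0}^{m-1}\|M(t_{j+1})-M(t_j)\|\le\mu(t_m-t_0)+\alpha
\]
for all $m$ and all $0\le t_0<\dots<t_m$.
\end{definition}

For continuously differentiable $A$ this says $\int_s^t\|B\dot A\|\le\mu(t-s)+\alpha$. As in \cite{gao}, jumps are allowed. The next lemma is the usual slow variation argument, stated for arbitrary norms.

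\begin{lemma}\label{lem:norms}
Suppose there are norms $V_t$ on $\mathbb R^n$ and constants $\nu>0$, $k\ge0$ such that, for all $s,t,\tau\ge0$ and all $x$,
\begin{align}
V_t(e^{M(t)\tau}x)&\le e^{-\nu\tau}V_t(x),\label{eq:n1}\\
V_t(x)&\le\big(1+k\|M(t)-M(s)\|\big)V_s(x).\label{eq:n2}
\end{align}
If the average speed is at most $\mu$ and $k\mu<\nu$, then the DFE is GES with rate $\nu-k\mu$. If $k=0$, no bound on the speed is needed.
\end{lemma}
\begin{proof}
For a partition $s=t_0<\dots<t_m=t$, put $x^0=x$ and $x^{j+1}=e^{M(t_j)(t_{j+1}-t_j)}x^j$. Applying \eqref{eq:n1} and \eqref{eq:n2} alternately gives
\[
V_t(x^m)\le\exp\Big(-\nu(t-s)+k\sum_j\|M(t_{j+1})-M(t_j)\|\Big)V_s(x).
\]
As the mesh tends to zero, the step functions with values $M(t_j)$ converge to $M$ in $L^1[s,t]$, so $x^m\to\Phi(t,s)x$. Thus $V_t(\Phi(t,s)x)\le e^{k\alpha}e^{-(\nu-k\mu)(t-s)}V_s(x)$. Since $M$ is bounded, \eqref{eq:n2} makes the norms $V_t$ uniformly equivalent to $V_0$, and Lemma \ref{lem:comp} applies.
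\end{proof}

We first apply the lemma to the classical converse Lyapunov norm.

\begin{theorem}\label{thm:uni}
Suppose that
\begin{equation}\label{eq:c}
\|e^{M(t)\tau}\|\le c(t)e^{-\lambda(t)\tau}\qquad\forall\, t,\tau\ge0,
\end{equation}
and that $\nu>0$ and $k\ge0$ satisfy $\lambda(t)\ge\nu$ and $c(t)-1\le k(\lambda(t)-\nu)$ for all $t$. If $k=0$, or if the average speed is at most $\mu<\nu/k$, then the DFE is GES.
\end{theorem}
\begin{proof}
The norm $V_t(x)=\sup_{\tau\ge0}e^{\nu\tau}\|e^{M(t)\tau}x\|$ is finite, is at least $\|x\|$, and satisfies \eqref{eq:n1}. To check \eqref{eq:n2}, write $c=c(t)\ge1$ and $\lambda=\lambda(t)$. If $c=1$, then $V_t(x)=\|x\|\le V_s(x)$. Otherwise $\lambda>\nu$, and we put $\tau_*=\ln c/(\lambda-\nu)$. For $\tau\ge\tau_*$ we have $e^{\nu\tau}\|e^{M(t)\tau}x\|\le\|x\|\le V_s(x)$. For $\tau\le\tau_*$ we use
\[
e^{M(t)\tau}x=e^{M(s)\tau}x+\int_0^\tau e^{M(t)u}\big(M(t)-M(s)\big)e^{M(s)(\tau-u)}x\,du,
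\]
which gives
\[
e^{\nu\tau}\|e^{M(t)\tau}x\|\le\Big(1+\|M(t)-M(s)\|\int_0^{\tau_*}ce^{-(\lambda-\nu)u}du\Big)V_s(x).
\]
The integral equals $(c-1)/(\lambda-\nu)\le k$, so Lemma \ref{lem:norms} applies.
\end{proof}

\begin{remark}\label{rem:pbn}
For symmetric $M(t)$ one may take $c=1$ and $k=0$, which is \cite[Theorem 1]{pbn}. Now let $\gamma_1=\sup_tc(t)^2/(2\lambda(t))$ and $\|M(t)\|\le L$. In \cite[Theorem 2]{pbn} and its proof, the speed must be below $1/(2\gamma_1^2)$ at all times, or below the smaller number $1/(4L\gamma_1^3)$ on average.\footnote{In the arXiv version of \cite{pbn}, the derivative of $BA(t)-D$ is printed as $B\dot A(t)-D$, and the bound defining $c$ and $\lambda$ is printed without the matrix exponential. We read these as $B\dot A(t)$ and \eqref{eq:c}, which is what the argument there requires.} We may take $\nu=1/(2\gamma_1)$ and $k=\gamma_1$, because $\gamma_1\lambda-\frac12\ge(c^2-1)/2\ge c-1\geq0$. Theorem \ref{thm:uni} then asks only for an average speed below $1/(2\gamma_1^2)$, and so covers both cases.

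This limit can be very small. For the directed line $M=\frac L2S-\epsilon I$, the number $\gamma_1$ is at least $\int_0^\infty(e^{M\tau})_{n1}^2d\tau$, which is a constant multiple of $L^{2n-2}/\epsilon^{2n-1}$. For fixed $n$ and $L$, the limit $1/(2\gamma_1^2)$ is then $O(\epsilon^{4n-2})$.
\end{remark}

We come to the first main result. The usual Lyapunov vector of a stable Metzler matrix is built from its inverse, whose denominator is a determinant that may be as small as $\epsilon^n$. We use the adjugate instead. Only minors of order $n-1$ then have to be bounded from below, which saves a power of $\epsilon$ over \eqref{eq:vin}.

\begin{theorem}\label{thm:abs}
Suppose $\|M(t)\|\le L$ and $s_1(M(t))\le-\epsilon<0$ for all $t$. If the network has average speed at most
\begin{equation}\label{eq:abs}
\mu=\frac{\epsilon^n}{8\,n^{5/2}L^{n-2}},
\end{equation}
then the DFE is GES.
\end{theorem}
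\begin{proof}
Put $\nu=\epsilon/n$, $\sigma=\epsilon-\nu$, and
\[
X(t)=-M(t)-\nu I,\qquad v(t)=\adj(X(t))\one .
\]
The matrix $-X(t)$ is Metzler with $s_1(-X(t))\le-\sigma$, and the same holds for its principal submatrices. The eigenvalues of each principal submatrix of $X(t)$ therefore have real parts at least $\sigma$, so each principal minor of order $m$ is at least $\sigma^m$. Since $X^{-1}\ge0$, we get $\adj X=(\det X)X^{-1}\ge0$. Its diagonal entries are principal minors of order $n-1$, so
\begin{equation}\label{eq:vlow}
v_i(t)\ge\sigma^{n-1}\qquad\forall\, i,t .
\end{equation}
Moreover $Xv=(\det X)\one\ge0$, that is, $M(t)v(t)\le-\nu v(t)$. By comparison, $e^{M(t)\tau}v(t)\le e^{-\nu\tau}v(t)$. As $e^{M(t)\tau}\geq0$, the norm $V_t(x)=\max_i|x_i|/v_i(t)$ satisfies \eqref{eq:n1}.

Up to a transposition and fixed signed permutations of rows and columns, $\adj X$ is the matrix of $X^{\otimes(n-1)}$ restricted to the antisymmetric tensors, in an orthonormal basis. Replacing one tensor factor at a time gives
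\[
\|\adj X(t)-\adj X(s)\|\le(n-1)(L+\nu)^{n-2}\|M(t)-M(s)\| .
\]
Together with \eqref{eq:vlow} and $\|\one\|=\sqrt n$, this yields $v_i(s)/v_i(t)\le1+k\|M(t)-M(s)\|$, and hence \eqref{eq:n2}, with
\[
k=\frac{\sqrt n\,(n-1)(L+\nu)^{n-2}}{\sigma^{n-1}}\le\frac{e^2n^{3/2}L^{n-2}}{\epsilon^{n-1}} .
\]
Here we used $\epsilon\le L$, $(1+1/n)^{n-2}\le e$, and $(1-1/n)^{n-1}\ge1/e$. Finally $k\mu\le(e^2/8)\nu<\nu$, and Lemma \ref{lem:norms} applies.
\end{proof}

\subsection{Directed Graph Case: Relative Speed}

The limit \eqref{eq:abs} is exponentially small in $n$. As Theorem \ref{thm:abssharp} will show, the power $\epsilon^n$ is forced by very weak links, for which a small absolute change is a large relative one. This suggests measuring each weight on its own scale.

\begin{definition}\label{def:rel}
A non-negative matrix function $K(t)$ has {\em relative speed at most $\eta$} if there are a constant $\alpha$ and a non-decreasing, right-continuous function $H$ such that
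\[
K(t)\le e^{H(t)-H(s)}K(s),\qquad H(t)-H(s)\le\eta(t-s)+\alpha\qquad\forall\, t\ge s\ge0 .
\]
\end{definition}

For example, $A$ has relative speed at most $\eta$ if $\dot a_{ij}\le\eta a_{ij}$ for all $i,j$. Only growth is restricted, so links may be weakened or cut at any speed.

We will carry a Lyapunov vector along with the network and raise it only when forced to, in the spirit of Moreau's sweeping process \cite{moreau}. The following lemma bounds the cost of one such step.

\begin{lemma}\label{lem:step}
Let $K\ge0$ be an $n\times n$ matrix with $\rho(K)\le\theta<1$, and let $v\gg0$ satisfy $Kv\le e^hv$ with $h\ge0$. Then there is a vector $v'\ge v$ such that $Kv'\le v'$ and
\[
\Big(\prod_{i=1}^n\frac{v_i'}{v_i}\Big)^{1/n}\le\exp\Big(\frac{(n-1)h}{2(1-\theta)}\Big).
\]
\end{lemma}
\begin{proof}
After conjugating $K$ by $\diag(v_i)$ we may assume $v=\one$. The sequence $f^0=\one$, $f^{j+1}=\max(\one,Kf^j)$ is non-decreasing and, by induction, is bounded by $(I-K)^{-1}\one$. Its limit satisfies $f=\max(\one,Kf)$, and we take $v'=f$.

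Let $m_1<\dots<m_q$ be the distinct values of the entries of $f$. Then $m_1=1$, since otherwise $f=Kf$, contradicting $\rho(K)<1$. Fix $l<q$, and let $U=\{i:f_i>m_l\}$ and $g=\max(f-m_l\one,0)$. For $i\in U$ we have $f_i>1$, and therefore
\[
g_i+m_l=f_i=(Kf)_i\le(Kg)_i+m_le^h .
\]
Since $g$ vanishes outside $U$, this reads $g_U\le K_Ug_U+m_l(e^h-1)\one$, where $K_U$ is the principal submatrix on $U$. Let $\pi\ge0$ be a left eigenvector of $K_U$ for $\rho(K_U)\le\theta$, with entries summing to one. Every entry of $g_U$ is at least $m_{l+1}-m_l$, so
\[
(1-\theta)(m_{l+1}-m_l)\le\big(1-\rho(K_U)\big)\pi^Tg_U\le m_l(e^h-1).
\]
By Bernoulli's inequality,
\[
\frac{m_{l+1}}{m_l}\le1+\frac{e^h-1}{1-\theta}\le e^{h/(1-\theta)} .
\]
Thus the $i$th smallest entry of $f$ is at most $e^{(i-1)h/(1-\theta)}$. Multiplying over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:track}
Suppose $BA(t)\le r(t)DK(t)$, where the scalar $r(t)\ge0$ is bounded and piecewise continuous, and $K(t)\ge0$ is bounded, has relative speed at most $\eta$, and satisfies $\rho(K(t))\le1$. Then for all $\theta\in(0,1)$ and $\xi>0$ there is a $C$ such that, for all $t\ge s\geq0$,
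\[
\|\Phi(t,s)\|\le C\exp\Big(\int_s^tg(\tau)\,d\tau+\frac{(n-1)\eta}{2(1-\theta)}(t-s)\Big),\qquad g(\tau)=\max_i\,\delta_i\Big(\frac{e^{2\xi}r(\tau)}{\theta}-1\Big).
\]
\end{lemma}
\begin{proof}
The spectral radius is uniformly continuous on bounded sets, so there is a $\zeta_0>0$ with $\rho(K(t)+\zeta_0\one\one^T)\le e^\xi$ for all $t$. Put
\[
\tilde K(t)=\theta e^{-\xi}\big(K(t)+\zeta_0\one\one^T\big).
\]
Then $\rho(\tilde K(t))\le\theta$, all entries of $\tilde K(t)$ are at least $\zeta=\theta e^{-\xi}\zeta_0$, and $\tilde K$ satisfies Definition \ref{def:rel} with the same $H$ as $K$.

Let $t_0=s$ and $t_{j+1}=\inf\{\tau>t_j:H(\tau)-H(t_j)>\xi\}$, stopping if this is infinite. By right-continuity, a finite $t_{j+1}$ satisfies $t_{j+1}>t_j$ and $h_j:=H(t_{j+1})-H(t_j)\ge\xi$. The $t_j$ therefore have no finite accumulation point.

We construct vectors $v^0\le v^1\le\cdots$ with $\tilde K(t_j)v^j\le v^j$. Let $v^0$ be the positive eigenvector of $\tilde K(s)$ with smallest entry $1$. Given $v^j$, we have $\tilde K(t_{j+1})v^j\le e^{h_j}v^j$, and Lemma \ref{lem:step} provides $v^{j+1}$.

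For $\tau\in[t_j,t_{j+1})$ we have $\tilde K(\tau)v^j\le e^\xi v^j$, so $K(\tau)v^j\le e^{2\xi}v^j/\theta$ and $M(\tau)v^j\le g(\tau)v^j$. Applying the comparison principle on successive intervals gives
\begin{equation}\label{eq:track}
\Phi(t,s)\one\le\Phi(t,s)v^0\le\exp\Big(\int_s^tg(\tau)d\tau\Big)v^j,\qquad t\in[t_j,t_{j+1}).
\end{equation}
It remains to bound $v^j$. Since $\tilde K(t_j)v^j\le v^j$, every entry of $v^j$ is at least $\zeta\|v^j\|_\infty$. Hence $\|v^j\|_\infty$ is at most $1/\zeta$ times the geometric mean of the entries of $v^j$, and the geometric mean for $v^0$ is at most $1/\zeta$. By Lemma \ref{lem:step},
\[
\|v^j\|_\infty\le\zeta^{-2}\exp\Big(\frac{(n-1)(H(t_j)-H(s))}{2(1-\theta)}\Big).
\]
Since $H(t_j)-H(s)\le\eta(t-s)+\alpha$ and $\|\Phi(t,s)\|_\infty=\|\Phi(t,s)\one\|_\infty$, the claim follows from \eqref{eq:track}.
\end{proof}

This gives the second main result.

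\begin{theorem}\label{thm:rel}
Suppose $R(t)\le\bar R$ for all $t$ and $A$ has relative speed at most $\eta$. If
\begin{equation}\label{eq:rel}
\Theta:=\sqrt{\bar R}+\sqrt{\frac{(n-1)\eta}{2\delta}}<1,
\end{equation}
then the DFE is GES, with every positive rate smaller than $\delta(1-\Theta^2)$.
\end{theorem}
\begin{proof}
By increasing $\bar R$ and $\eta$ slightly we may assume both are positive. Put $q=(n-1)\eta/(2\delta)$, and apply Lemma \ref{lem:track} with $r=\bar R$, $K=D^{-1}BA/\bar R$, and $\theta=\sqrt{\bar R}/\Theta$. Since $\bar R/\theta=\sqrt{\bar R}\,\Theta<1$, for small $\xi$ we have $g=\delta(e^{2\xi}\bar R/\theta-1)$. As $\xi\to0$, the coefficient of $t-s$ in Lemma \ref{lem:track} tends to
\[
\delta\Big(\frac{\bar R}{\theta}+\frac{q}{1-\theta}-1\Big)=\delta\big(\sqrt{\bar R}\,\Theta+\sqrt q\,\Theta-1\big)=-\delta(1-\Theta^2).
\]
Lemma \ref{lem:comp} finishes the proof.
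\end{proof}

\section{Examples and Extensions}\label{sec:ex}

In this section we construct networks showing that Theorems \ref{thm:rec}, \ref{thm:abs}, and \ref{thm:rel} are sharp, and then derive some corollaries. In every example $B=I$, the matrix $D$ is a multiple of $I$, and $A(t)$ is periodic with zero diagonal. The examples for the two speed limits are Lipschitz, and obey two-sided bounds on $\dot A$ at almost every time.

\subsection{Line Graphs}

\begin{theorem}\label{thm:line}
Let $B=D=I$.
\begin{itemize}
\item[a)] If $\kappa\ge1$ and $\bar R>2\sqrt\kappa/(1+\kappa)$, then for all large $n$ the virus persists on some network with $a_{ij}(t)\le\kappa a_{ji}(t)$ and $R(t)\le\bar R$.
\item[b)] If $n\ge2$, $\bar R>0$, and $\eta>2/(n-1)$, then the virus persists on some network with $|\dot a_{ij}|\le\eta a_{ij}$ and $R(t)\le\bar R$.
\end{itemize}
\end{theorem}
\begin{proof}
For real $g$ let $A_g=\frac{\bar R}2(e^gS+e^{-g}S^T)$. This matrix is diagonally similar to $A_0$, so $\rho(A_g)=\bar R\cos\frac\pi{n+1}\le\bar R$. By Lemma \ref{lem:comp}, it suffices to vary $g$ periodically so that the transition matrix over one period has spectral radius greater than one.

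a) Take $e^{2g}=\kappa$ and $M=A_g-I$. For large $n$,
\[
\lambda_1\Big(\frac{M+M^T}2\Big)=\frac{1+\kappa}{2\sqrt\kappa}\,\bar R\cos\frac\pi{n+1}-1>0,
\]
so $\|e^{M\tau}\|>1$ for small $\tau>0$. Use $A_g$ and $A_{-g}=A_g^T$ alternately, each for time $\tau$. The transition matrix over a period is $e^{M^T\tau}e^{M\tau}$, whose spectral radius is $\|e^{M\tau}\|^2>1$.

b) For $T>1$, let $g(t)$ be the even, $2T$-periodic function equal to $\eta(T/2-t)$ on $[0,T]$, and let $A(t)=A_{g(t)}$. Put $w=\frac{\bar R}2e^{\eta(T/2-1)}$. Then $A(t)\ge wS$ on $[0,1]$ and $A(t)\ge wS^T$ on $[T,T+1]$. By comparison, $\Phi(T,0)\ge e^{-T}e^{wS}$ and $\Phi(2T,T)\ge e^{-T}e^{wS^T}$. Therefore
\[
\rho(\Phi(2T,0))\ge\Phi(2T,0)_{11}\ge\Big(\frac{e^{-T}w^{n-1}}{(n-1)!}\Big)^2,
\]
which tends to infinity with $T$ because $(n-1)\eta/2>1$.
\end{proof}

\subsection{Ring Graphs}

Theorem \ref{thm:line} shows that the coefficient $(n-1)/2$ in \eqref{eq:rel} cannot be lowered. Near the threshold a much slower mechanism exists, in which a favorable region travels around a ring together with the infection.

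\begin{theorem}\label{thm:ring}
There is an absolute constant $C$ with the following property. For all $n\ge6$ and $\bar R\in(0,1)$, the virus persists on some network with $B=D=I$, $R(t)\le\bar R$, and
\[
|\dot a_{ij}|\le\frac{C(1-\bar R)^2}{n}\,a_{ij}.
\]
\end{theorem}
\begin{proof}
Let $m=\lfloor n/2\rfloor\ge3$, $h=2\pi/m$, and $\omega=\sin h$. For $b\in(0,1)$ put $\lambda=b^2/32$ and
\[
f(\phi)=e^{b\cos(\phi+h/2)}-b\cos(h/2)\cos\phi-\lambda .
\]
As $b\to0$, uniformly in $\phi$ and $h$,
\[
\ln f(\phi)=-b\sin(h/2)\sin\phi+\frac{b^2}2\big(\cos^2(\phi+h/2)-\sin^2(h/2)\sin^2\phi\big)-\lambda+O(b^3).
\]
Since $m\ge3$, the first and second harmonics sum to zero over the points $\phi-jh$, $j=1,\dots,m$. Also $\cos^2(h/2)\ge1/4$. Hence
\[
\frac1m\sum_{j=1}^m\ln f(\phi-jh)=\frac{b^2}4\cos^2(h/2)-\lambda+O(b^3)\ge\frac{b^2}{32}+O(b^3).
\]
We can therefore fix $b$, independently of $m$, so that for all $\phi$
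\begin{equation}\label{eq:f}
\prod_{j=1}^mf(\phi-jh)>1,\qquad 0<f(\phi)\le2,\qquad|f'(\phi)|\le1 .
\end{equation}

Put $\phi_j=\omega\tau-jh$, and define the $m\times m$ Metzler matrix $N(\tau)$ by $(Ny)_j=y_{j-1}-f(\phi_j)y_j$, with indices modulo $m$. Its characteristic polynomial is $\prod_j(z+f(\phi_j))-1$, which has no root $z\ge0$ by \eqref{eq:f}. So $s_1(N(\tau))<0$. On the other hand, the functions
\[
y_j(\tau)=\exp\Big(\lambda\tau+\frac{b\sin\phi_j}{2\sin(h/2)}\Big)
\]
satisfy $y_{j-1}/y_j=e^{b\cos(\phi_j+h/2)}$ and $y_j'/y_j=\lambda+b\cos(h/2)\cos\phi_j$. Thus $y'=N(\tau)y$.

Suppose $1-\bar R\le\lambda/16$. Put $\sigma=2(1-\bar R)/\lambda\le1/8$ and $W(t)=\bar RI+\sigma N(\sigma t)$. The diagonal entries of $W$ are at least $1/2$, so $W\ge0$ and $\rho(W)=s_1(W)\le\bar R$. Only the diagonal entries vary, and their logarithmic derivatives are bounded in absolute value by
\[
2\sigma^2\omega\le\frac{12\pi\sigma^2}{n}=\frac{48\pi}{\lambda^2}\cdot\frac{(1-\bar R)^2}n .
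\]
The function $x(t)=e^{-(1-\bar R)t}y(\sigma t)$ solves $\dot x=(W-I)x$ and grows at the exponential rate $1-\bar R>0$. To remove the self-loops, take
\[
A(t)=\begin{bmatrix}0&W(t)\\W(t)&0\end{bmatrix},
\]
with one isolated agent added if $n$ is odd. Then $\rho(A)=\rho(W)$, and two stacked copies of $x$ solve \eqref{eq:lin}. The virus persists by Lemma \ref{lem:comp}.

If $1-\bar R>\lambda/16$, use Theorem \ref{thm:line}b) with $\eta=4/n\le4(16/\lambda)^2(1-\bar R)^2/n$.
\end{proof}

\begin{remark}
For $0<\bar R<1$, let $\eta^*(n,\bar R)$ be the supremum of those $\eta$ for which the DFE is GES on every network with $\delta=1$, $R(t)\le\bar R$, and relative speed at most $\eta$. Since $1-\sqrt{\bar R}\ge(1-\bar R)/2$, Theorems \ref{thm:rel}, \ref{thm:line}, and \ref{thm:ring} give
\[
\frac{2(1-\sqrt{\bar R})^2}{n-1}\le\eta^*\le\frac2{n-1}\quad(n\ge2),\qquad\quad\frac{(1-\bar R)^2}{2n}\le\eta^*\le\frac{C(1-\bar R)^2}n\quad(n\ge6).
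\]
\end{remark}

\subsection{Lines with Weak Feedback}

We now show that the order $\epsilon^n/L^{n-2}$ in Theorem \ref{thm:abs} is optimal in every dimension. The growth in the example comes from the first order correction to slow variation, which is an analogue of the geometric phase \cite{berry}. For switched systems the corresponding term is computed in \cite{mss}.

\begin{theorem}\label{thm:abssharp}
For every $n\ge2$ there are $c_n,C_n>0$ such that, whenever $0<\epsilon\le c_nL$, the virus persists on some network with
\[
\|M(t)\|\le L,\qquad s_1(M(t))\le-\epsilon,\qquad\|\dot M(t)\|\le C_n\frac{\epsilon^n}{L^{n-2}} .
\]
\end{theorem}
\begin{proof}
For $n=2$, let $M_0(t)$ be the matrix from Theorem \ref{thm:line}b) with $\bar R=1/2$ and $\eta=3$. It is bounded and Lipschitz with $s_1(M_0(t))\le-1/2$, so $M(t)=2\epsilon M_0(2\epsilon t)$ has the required properties.

Let $n\ge3$. Put $b_1(\phi)=\frac14+\frac18\cos\phi$, $b_2(\phi)=\frac14+\frac18\sin\phi$, and
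\[
N(\phi)=S+b_1e_1e_{n-1}^T+b_2e_2e_n^T+(1-b_1-b_2)e_1e_n^T .
\]
This matrix is non-negative and irreducible, with zero diagonal. The positive vectors $v=\one-b_2e_1$ and $u=\one-b_1e_n$ satisfy $Nv=v$, $u^TN=u^T$, and $u^Tv=n-b_1-b_2$. Hence $\rho(N)=1$ is a simple eigenvalue. With primes denoting derivatives in $\phi$, define
\[
\psi=-\frac{u^Tv'}{u^Tv}=\frac{b_2'}{n-b_1-b_2},\qquad w=(N-I+vu^T)^{-1}(\psi v+v').
\]
Both are smooth and periodic. Since $u^T(\psi v+v')=0$, we have $u^Tw=0$, and so $(N-I)w=\psi v+v'$. By Green's theorem on the disc bounded by the curve $(b_1,b_2)$, the mean of $\psi$ is
\[
\bar\psi=\frac1{2\pi}\oint\frac{db_2}{n-b_1-b_2}=\frac1{2\pi}\iint\frac{db_1\,db_2}{(n-b_1-b_2)^2}>0 .
\]
Let $C_0=2\max_\phi\|\psi w+w'\|_\infty$. Fix $\omega>0$, depending only on $n$, so small that $v+\omega w\ge\frac12\one$ and $\lambda:=(\omega\bar\psi-C_0\omega^2)/2>0$. With all functions of $\phi$ evaluated at $\omega\tau$, put
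\[
z(\tau)=E(\tau)(v+\omega w),\qquad E(\tau)=\exp\Big(\int_0^{\omega\tau}\psi(\phi)d\phi-C_0\omega^2\tau\Big).
\]
Then $z$ is positive, grows at the exponential rate $2\lambda$, and satisfies
\begin{equation}\label{eq:sub}
\frac{dz}{d\tau}-(N-I)z=\omega^2E(\tau)\big(\psi w+w'-C_0(v+\omega w)\big)\le0 .
\end{equation}

We now rescale so that the three varying links become weak. Put $\sigma=\epsilon/\lambda$, and choose $c_n$ so that $\epsilon\le c_nL$ implies $\sigma(2+\lambda)\le L/2$. Let
\[
\Gamma=\diag\big((L/2\sigma)^i\big)_{i=1}^n,\qquad A(t)=\sigma\,\Gamma N(\omega\sigma t)\Gamma^{-1},\qquad D=\sigma(1+\lambda)I .
\]
Explicitly,
\[
A=\frac L2S+\sigma\Big(\frac{2\sigma}L\Big)^{n-2}\Big(b_1e_1e_{n-1}^T+b_2e_2e_n^T+\frac{2\sigma}L(1-b_1-b_2)e_1e_n^T\Big).
\]
Since $2\sigma\le L$, we obtain
\[
\|M\|\le\frac L2+\sigma(2+\lambda)\le L,\qquad s_1(M)=-\sigma\lambda=-\epsilon,\qquad\|\dot M\|\le\omega\sigma^2\Big(\frac{2\sigma}L\Big)^{n-2}=\frac{2^{n-2}\omega}{\lambda^n}\cdot\frac{\epsilon^n}{L^{n-2}} .
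\]
By \eqref{eq:sub}, the positive function $x(t)=e^{-\epsilon t}\Gamma z(\sigma t)$ satisfies $\dot x\le M(t)x$, so $\Phi(t,0)x(0)\ge x(t)$. It grows at the rate $2\lambda\sigma-\epsilon=\epsilon>0$, and the virus persists by Lemma \ref{lem:comp}.
\end{proof}

\subsection{Extensions}

\subsubsection{Supercritical Episodes}
The simulations in \cite{pbn} suggest that the snapshots need only be subcritical on average. For sufficiently slow variation this follows from \cite{solo}. Lemma \ref{lem:track} gives an explicit criterion.

\begin{corollary}
Suppose $D=\delta I$, $A$ is Lipschitz with $|\dot a_{ij}|\le\eta a_{ij}$, and $\int_s^tR(\tau)d\tau\le\bar R(t-s)+\alpha$ for all $t\ge s$. If $\sqrt{\bar R}+\sqrt{(n-1)\eta/\delta}<1$, then the DFE is GES.
\end{corollary}
\begin{proof}
For $\xi>0$ put $r=R+\xi$ and $K=BA/(\delta r)$. For $t\geq s$ we have $A(t)\ge e^{-\eta(t-s)}A(s)$, and hence $r(t)\ge e^{-\eta(t-s)}r(s)$. So $K$ is bounded, has relative speed at most $2\eta$, and satisfies $\rho(K)\le1$. By Lemma \ref{lem:track}, the growth rate of $\Phi(t,s)$ is at most $\delta(e^{2\xi}(\bar R+\xi)/\theta-1)+(n-1)\eta/(1-\theta)$, uniformly in $s$. This is negative for small $\xi$ if $\theta$ is chosen as in the proof of Theorem \ref{thm:rel}, with $2\eta$ in place of $\eta$.
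\end{proof}

\subsubsection{Links That Switch On}
A link that appears from zero has no finite relative speed. Such networks can be treated through an envelope.

\begin{corollary}
For any network and any $\eta>0$, let $\hat A(t)=\sup_{\tau\ge0}e^{-\eta\tau}A(t+\tau)$. If $\rho(D^{-1}B\hat A(t))\le\bar R$ for all $t$ and \eqref{eq:rel} holds, then the DFE is GES.
\end{corollary}
\begin{proof}
The matrix $\hat A$ is bounded, $A\le\hat A$, and $\hat A(t)\le e^{\eta(t-s)}\hat A(s)$ for $t\ge s$. The proof of Theorem \ref{thm:rel} applies with $K=D^{-1}B\hat A/\bar R$.
\end{proof}

\subsubsection{Quarantine}
Dividing the population into groups raises both speed limits, even if infection can still pass between the groups in one direction.

\begin{corollary}
Suppose $A(t)$ is block triangular for a fixed ordered partition of the agents into groups of size at most $m$, where $m\ge2$. Then Theorems \ref{thm:abs} and \ref{thm:rel} hold with $m$ in place of $n$.
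\end{corollary}
\begin{proof}
The hypotheses pass to the diagonal blocks, and both speed limits are non-increasing in the dimension. Blocks of size one need no speed limit. So the transition matrix of each diagonal block decays exponentially, uniformly in the initial time. The off-diagonal blocks are bounded, and variation of constants, applied block by block, gives such a bound for $\Phi$ with any smaller rate.
\end{proof}

\subsubsection{The $2^n$ Model}
Let $X(t)\in\{0,1\}^n$ be the Markov chain in which agent $i$, when infected, heals at rate $\delta_i$ and, when healthy, is infected at rate $\beta_i\sum_ja_{ij}(t)X_j$.

\begin{corollary}
Under the hypotheses of any of Theorems \ref{thm:rec}--\ref{thm:rel}, $Pr[X(t)\ne0]$ decays exponentially, at the rate obtained for \eqref{eq:lin} in the proof of that theorem.
\end{corollary}
\begin{proof}
We have $\frac d{dt}E[X_i]=\beta_i\sum_ja_{ij}E[(1-X_i)X_j]-\delta_iE[X_i]\le(M(t)E[X])_i$. By comparison, $Pr[X(t)\ne0]\le\one^TE[X(t)]\le\one^T\Phi(t,0)\one$.
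\end{proof}

\section{Conclusion}\label{sec:con}

We have determined how fast a directed network may change before stable snapshots stop guaranteeing eradication. For each $n$, the critical absolute speed has order $\epsilon^n/L^{n-2}$ as $\epsilon/L\to0$. The critical relative speed has order $\delta(1-\bar R)^2/n$, uniformly in $n\ge6$ and $\bar R<1$, and tends to $2\delta/(n-1)$ as $\bar R\to0$. If opposite weights differ by at most a factor $\kappa$, no speed limit is needed for $\bar R<2\sqrt\kappa/(1+\kappa)$, and no larger constant works for all $n$.

Some constants remain open. We have not found the best dependence on $n$ of the prefactor in \eqref{eq:abs}, the exact value of $\eta^*(n,\bar R)$, or its order as $\bar R\to1$ when $n\le5$. It would also be useful to know which structural properties of a contact network, beyond a partition into groups, allow $n$ in \eqref{eq:rel} to be replaced by a smaller number.

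\end{document}
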